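\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\f}{\mathsf{f}}

\begin{document}
\title{Non-monotonicity of Conditional Teaching Size:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-monotonicity of Conditional Teaching Size}
\institute{}
\maketitle

\begin{abstract}
A learner working in a universal language can reuse one concept to build
another. Garcia-Piqueras and Hern\'andez-Orallo showed that the direction of
reuse with the shorter program can need the larger teaching set: some concepts
$a,b$ satisfy $K(a|b)<K(b|a)$ and $TS(a|b)>TS(b|a)$. We give a short,
self-contained proof. We take $a$ to be a constant function and {\em let the
learner choose} $b$ from a single example. Then $b$ is cheap to teach by
definition, and counting shows that it can be hard to describe. The same proof
makes both gaps arbitrarily large while $K(a|b)$ stays bounded.
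\end{abstract}

\section{Introduction}

Suppose that a {\em teacher} gives examples to a {\em learner}, who answers with
the shortest program that fits them. The {\em teaching size} of a concept is the
least number of bits of examples that lead the learner to it \cite{telle}.
Garcia-Piqueras and Hern\'andez-Orallo \cite{cts} introduced a conditional
version, $TS(a|b)$, in which the learner already has $b$ and may call it as a
subroutine. They used it to search for optimal curricula \cite{cts,ecml}, later
with heuristic methods \cite{mlj}.

A basic question about this notion is the following: {\em if describing $a$ from
$b$ is easier than describing $b$ from $a$, is the same true of teaching?} The
non-monotonicity theorem \cite[Theorem~2]{cts} says no, for any universal
language. It separates conditional teaching size from conditional Kolmogorov
complexity, and we take it as the main theorem of that paper. We do not treat the
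range bounds or the search algorithm given there.

The only earlier proof we know is the one in \cite{cts}. It starts from a highly
complex concept $b$, whose inputs have a redundant three-part format, and
restricts $b$ to long inputs to get $a$. Two delicate claims are then needed.
First, $a$ must not give too short a description of $b$. Second, there must be no
{\em interposition}: no short program calling $a$ may capture the examples meant
for $b$. Both claims concern all short programs that call $a$. They are argued
informally, by taking the complexity and the redundancy large enough.

We fix $a$ first, and define $b$ as whatever the learner infers from one example
when it already has $a$. Interposition needs no analysis, since the program that
captures the example computes $b$ by definition. Different outputs in the example
give different concepts, so counting settles the first claim. No input format is
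needed.

We keep from \cite{cts} the idea of making every useful example of $a$ large,
with long outputs in place of long inputs. Obtaining concepts by running the
learner on example sets is how the Teaching Book of \cite{telle} is built (see
also \cite{ferri}), and the counting is the usual incompressibility argument
\cite{livitanyi}. Our contribution is the way these are combined.

Section~\ref{sec:notation} recalls the model, Section~\ref{sec:time} removes the
time bounds, and Section~\ref{sec:main} proves the theorem.

\section{Notation and background}\label{sec:notation}

We use the model of \cite{cts}. Let $\Sigma=\{0,1\}^*$ and fix a universal
language $L$. Its programs compute the partial computable functions
$c:\Sigma\to\Sigma\cup\{\bot\}$, where $\bot$ means not halting. These functions
are the {\em concepts}, and $C_L$ is their class. A program $p$ is a binary
string of length $\ell(p)$. The order $\prec$ sorts programs by length and then
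lexicographically. We write $p_0$ for the first program of $L$, and $p_c^*$ for
the first one computing $c$.

A {\em library} $B$ is a set of stored programs, or {\em primitives}; ours have
at most one. The language $L_B$ extends $L$ with subroutine calls to the
primitive, written as the instruction $@$, and $L_\emptyset=L$. The text of a
calling program does not depend on which primitive is stored, and the program $@$
alone computes the primitive. Programs of $L_B$ are again binary strings that
compute concepts in $C_L$. The length of a shortest one for $c$ is $K(c|B)$.

An {\em example set} $S$ is a finite, possibly empty, set of pairs
$\langle\mathtt{i},\mathtt{o}\rangle\in\Sigma\times(\Sigma\cup\{\bot\})$ with
distinct inputs. Its size $\delta(S)$ is its length in a fixed prefix code, such
as the Elias coding used in \cite{cts}. As the computable teacher-learner
protocol requires, $\delta$ is computable and the finite list of sets of a given
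size can be computed.

We write $p\vDash S$ if $p(\mathtt{i})=\mathtt{o}$ for all pairs in $S$. For a
{\em complexity function} $\f:\mathbb{N}\to\mathbb{N}$, the relation
$p\vDash_\f S$ is the same, except that a run on $\mathtt{i}$ counts as $\bot$
unless it halts within $\max\{\f(\ell(\mathtt{i})),\lambda_L(\mathtt{i},S)\}$
steps. The term $\lambda_L$ leaves time for a lookup table for $S$, and its value
will not matter. The learner and the teaching size are
\begin{align*}
 \Phi^\f(S|B)&=\text{the first program $p$ of $L_B$ with } p\vDash_\f S,\\
 TS^\f(c|B)&=\min\{\delta(S):\Phi^\f(S|B)\text{ computes }c\}.
\end{align*}
The sets $S$ in the second line are the {\em witness sets} of $c$ given $B$. The
teacher picks a smallest one, $\Omega^\f(c|B)$, breaking ties in a fixed way. We
omit $B$ when it is empty.

A concept $b$ is in the {\em $\f$-Teaching Book} if $TS^\f(b)$ is finite. The
learner then stores it as $p_b=\Phi^\f(\Omega^\f(b))$, and one defines
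\[
 K(a|b)=K(a|\{p_b\}),\qquad TS^\f(a|b)=TS^\f(a|\{p_b\}).
\]

\section{Teaching size without time bounds}\label{sec:time}

Define $\Phi^\infty$ and $TS^\infty$ as above, with $\vDash$ in place of
$\vDash_\f$. Every example set is satisfied by a lookup table, so $\Phi^\infty$
is always defined. The next lemma lets us work with this learner and choose $\f$
at the end. It is a variant of \cite[Theorem~1]{telle}, and we include the
standard argument.

\begin{lemma}\label{lem:time}
Let $c\in C_L$, let $B$ be a library, and let $p$ be the first program of $L_B$
computing $c$. There is $t\in\mathbb{N}$ such that, whenever $\f\geq t$
everywhere,
\[
 TS^\f(c|B)=TS^\infty(c|B)<\infty
 \quad\text{and}\quad \Phi^\f(\Omega^\f(c|B)\,|\,B)=p .
\]
\end{lemma}

\begin{proof}
Each of the finitely many programs before $p$ differs from $c$ on some input. The
examples of $c$ at these inputs make $\Phi^\infty$ return $p$, so
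$m=TS^\infty(c|B)$ is finite. Also, $\Phi^\infty$ never returns another program
for $c$, because $p$ comes earlier and satisfies the same sets.

Consider the runs of programs $p'\preceq\Phi^\infty(S|B)$ on inputs of $S$, for
all $S$ with $\delta(S)\leq m$. There are finitely many. Let $t$ bound the time
of those that halt. If $\f\geq t$, the time bound changes none of their results,
so $\Phi^\f(S|B)=\Phi^\infty(S|B)$ whenever $\delta(S)\leq m$. Both claims
follow. \qed
\end{proof}

\section{Conditional teaching size and complexity}\label{sec:main}

\subsection{Non-monotonicity}

In our pair, $b(0)$ is a string of $n$ bits, and $a$ is a constant function whose
long value depends only on $n$. Thus $b$ reveals all of $a$, while $a$ leaves
$2^n$ candidates for $b$.

\begin{theorem}[{\cite[Theorem 2]{cts}}]\label{thm:main}
There are a complexity function $\f$ and concepts $a,b\in C_L$, both in the
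$\f$-Teaching Book, with
\[
 K(a|b)<K(b|a)\quad\text{and}\quad TS^\f(b|a)<TS^\f(a|b)<\infty .
\]
\end{theorem}

\begin{proof}
For $z\in\Sigma$ put $S_z=\{\langle 0,z\rangle\}$, and let
$d(n)=\max\{\delta(S_z):\ell(z)=n\}$. Let $y_n$ be the first string that is not
$p_0(0)$ and is not an output in any example set of size at most $d(n)$. The map
$n\mapsto y_n$ is computable, since those sets can be listed and $p_0(0)$ is one
fixed value. So there is a program
\begin{center}
 $q$: \ call the primitive on $0$; if its answer has $j$ bits, output $y_j$.
\end{center}
Fix $n>\ell(q)$. Let $a$ be the constant function $y_n$, and let $A=\{p_a^*\}$.

\smallskip\noindent{\bf Complexity.}
As $z$ ranges over the $n$-bit strings, the programs $\Phi^\infty(S_z|A)$ compute
$2^n$ distinct concepts, because their values at $0$ differ. Fewer than $2^n$
programs are shorter than $n$ bits. So we can fix $z$ such that the concept $b$
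computed by $\Phi^\infty(S_z|A)$ has $K(b|A)\geq n$. Let $B=\{p_b^*\}$. Since
$b(0)=z$, the program $q$ computes $a$ in $L_B$. Hence
\begin{equation}\label{eq:K}
 K(a|B)\leq\ell(q)<n\leq K(b|A).
\end{equation}

\noindent{\bf Teaching size.}
By the definition of $b$, the set $S_z$ is a witness set of $b$ given $A$. Now
suppose that $\Phi^\infty(S|B)$ computes $a$. Then $S$ is not empty: the first
program of $L_B$ is $p_0$ or $@$, and their values at $0$, namely $p_0(0)$ and
$z$, both differ from $y_n$. So $S$ contains an example of $a$. Its output is
$y_n$, which forces $\delta(S)>d(n)$. Hence
\begin{equation}\label{eq:TS}
 TS^\infty(b|A)\leq d(n)<TS^\infty(a|B).
\end{equation}

Finally, apply Lemma~\ref{lem:time} to $(a,\emptyset)$, $(b,\emptyset)$, $(a,B)$
and $(b,A)$, and take any $\f$ above the four thresholds. The first two
applications put $a$ and $b$ in the $\f$-Teaching Book, with $\{p_a\}=A$ and
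$\{p_b\}=B$. The other two show that the sizes in (\ref{eq:TS}) are finite and
equal to their $\f$-bounded versions. So (\ref{eq:K}) and (\ref{eq:TS}) are the
required inequalities. \qed
\end{proof}

\subsection{Unbounded gaps and restricted calls}

The same construction shows how far apart the four quantities can be. With Elias
coding, the function $d$ above satisfies $d(n)=O(n)$.

\begin{corollary}\label{cor:gaps}
For every computable $g:\mathbb{N}\to\mathbb{N}$ there is a constant $k$ with the
following property. For each $n$ there are $a,b\in C_L$ and $t\in\mathbb{N}$ such
that, for all $\f\geq t$,
\[
 K(a|b)\leq k,\quad K(b|a)\geq n,\quad
 TS^\f(b|a)\leq d(n),\quad g(n)<TS^\f(a|b)<\infty .
\]
\end{corollary}

\begin{proof}
Use $\max\{d(n),g(n)\}$ instead of $d(n)$ in the definition of $y_n$, put
$k=\ell(q)$, and repeat the proof. The condition $n>\ell(q)$ was used only for
the middle inequality of (\ref{eq:K}). \qed
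\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds if calls are too restricted to express $q$,
provided that $L$ translates effectively to and from Turing machines. For such
languages, Kleene's recursion theorem \cite{rogers} gives, for each partial
computable $F$, a program $r$ with $r(\mathtt{i})=F(r,\mathtt{i})$ for all
$\mathtt{i}$. Take $F(r,\mathtt{i})=y_{\ell(r)+1}$ and $n=\ell(r)+1$. Then $r$
computes $a$ without any call, and it replaces $q$ in the proof.
\end{remark}

\section{Conclusions and future work}

Once the learner is allowed to choose one of the two concepts, non-monotonicity
follows from one explicit program and one count. It holds for every sufficiently
large time bound. By Corollary~\ref{cor:gaps}, no function of $K(a|b)$ alone
bounds the conditional teaching size.

In our pair, $a$ is costly to teach because its examples are long, so the proof
does not rely on $b$ raising that cost. It would be interesting to find an
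equally short construction in which $a$ is cheap to teach on its own and the
reversal comes entirely from interposition.

\begin{thebibliography}{7}

\bibitem{ferri}
Ferri, C., Garigliotti, D., H{\aa}vardstun, B.A.T., Hern\'andez-Orallo, J.,
Telle, J.A.: When redundancy matters: machine teaching of representations.
arXiv:2401.12711 (2024)

\bibitem{cts}
Garcia-Piqueras, M., Hern\'andez-Orallo, J.: Conditional teaching size.
arXiv:2107.07038 (2021)

\bibitem{ecml}
Garcia-Piqueras, M., Hern\'andez-Orallo, J.: Optimal teaching curricula with
compositional simplicity priors. In: ECML PKDD (2021)

\bibitem{mlj}
Garcia-Piqueras, M., Hern\'andez-Orallo, J.: Heuristic search of optimal machine
teaching curricula. Machine Learning (2023)

\bibitem{livitanyi}
Li, M., Vit\'anyi, P.: An Introduction to Kolmogorov Complexity and Its
Applications, 3rd edn. Springer (2008)

\bibitem{rogers}
Rogers, H.: Theory of Recursive Functions and Effective Computability.
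McGraw-Hill (1967)

\bibitem{telle}
Telle, J.A., Hern\'andez-Orallo, J., Ferri, C.: The teaching size: computable
teachers and learners for universal languages. Machine Learning \textbf{108},
1653--1675 (2019)

\end{thebibliography}
\end{document}
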